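# Defining recursively enumerable languages by variable-bounded elementary formal systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Arikawa, Shinohara and Yamamoto showed that, over any alphabet with at least two symbols, variable-bounded elementary formal systems (EFS for short) define exactly the recursively enumerable languages. In this paper we give a simpler proof, starting from the definition of a Turing machine. We spread each tape symbol over several arguments of a predicate, in such a way that the input word is represented by copies of itself. No translation of the input and no endmarkers are needed. The system has one axiom to start, one to stop, and one scheme for each direction of the head. The same idea gives their representation of context-sensitive languages, and it extends to the one-letter alphabet.

## 1. Introduction

Elementary formal systems are logic programs whose data are words. They were introduced by Smullyan [10] as a basis for recursion theory, and Arikawa [1] used them to generate languages. Arikawa, Shinohara and Yamamoto [2] proposed the *variable-bounded* EFS's as a common framework for language learning, and the complexity and learnability of subclasses have been studied since [5, 9]. The framework rests on Theorem 4.1 of [2], which says that variable-boundedness costs no expressive power: every recursively enumerable language can still be defined.

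It is well known that definite clauses can simulate a Turing machine [11]. The difficulty here is that an EFS has no symbols other than those of the language being defined, and no empty word. Indeed, Koide and Shinohara [6] added nonterminal symbols to EFS's in order to make simulations easier to write.

The proof in [2] is a brief outline. It simulates a machine with two endmarkers, after encoding the tape symbols by words over the input alphabet. To carry this out, one needs two things besides the ordinary moves of the machine. The first is a recursive subprogram that turns the input into its code, together with a proof that it does so. The second is a group of axioms, with the corresponding cases in the proof, for extending the tape at either endmarker. One could instead start from Smullyan's theorem for unrestricted EFS's and remove the variables that occur only in bodies (compare [3]), or start from counter machines [8], as [2] suggests for one-letter alphabets. Both routes leave the simulation of the tape to a quoted theorem.

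In this paper we dispense with both the subprogram and the endmarkers, and we quote no such theorem. We write a tape symbol as a *column* of input symbols, with one entry in each of several arguments, and we give the input symbol $a$ the constant column $(a,\ldots,a)$. The input $w$ is then represented by $(w,\ldots,w)$, which a clause produces just by repeating a variable. Each move also adds a blank on the side towards which the head travels, so that no end of the tape is ever reached.

Most of the ingredients are familiar. Describing moves by clauses on the two halves of the tape follows Tärnlund [11]. Dividing a tape into tracks is a textbook technique [4]. Padding with blanks is also common, and Valmari [12] uses it in a recent simulation by first-order formulas on strings. Our contribution is to combine them, with constant columns for the input, so that the auxiliary parts of the simulation disappear.

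Section 2 gives the definitions. In Section 3 we prove the theorem. In Section 4, which the proof does not depend on, we apply the construction to context-sensitive languages and to the one-letter alphabet. We do not treat the separate results of [2] on refinement operators.

## 2. Preliminaries

We follow the conventions of [2]. Let $\Sigma$ be a finite nonempty alphabet. A *term* is a nonempty word made of symbols of $\Sigma$ and variables. An *atom* is an expression $p(\tau_1,\ldots,\tau_n)$, where $p$ is a predicate symbol of arity $n$ and the $\tau_i$ are terms. A *clause* has the form $A\leftarrow B_1,\ldots,B_n$ with $n\ge 0$. Its *head* is the atom $A$, and its *body* consists of the atoms $B_i$. An expression without variables is *ground*. A *substitution* replaces variables by terms, and hence never erases a variable.

**Definition.** An *EFS* is a triple $S=(\Sigma,\Pi,\Gamma)$, where $\Pi$ is a finite set of predicate symbols and $\Gamma$ is a finite set of clauses, called *axioms*. It is *variable-bounded* if, in each axiom, every variable of the body occurs in the head.

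**Definition.** The *provable* clauses of $S$ are generated by the following rules.

1. Every axiom is provable.
2. If $C$ is provable, so is $C\theta$ for every substitution $\theta$.
3. If $A\leftarrow B_1,\ldots,B_n$ and $B_n\leftarrow$ are provable, so is $A\leftarrow B_1,\ldots,B_{n-1}$.

An atom $A$ is provable if $A\leftarrow$ is. For a unary $p\in\Pi$, the language *defined* by $S$ and $p$ is
$$L(S,p)=\{w\in\Sigma^+\mid p(w)\text{ is provable}\}.$$

As usual, only ground instances of axioms matter. We include the standard argument.

**Lemma 2.1.** *A ground atom is provable if and only if it is the root of a finite tree of atoms in which every node $A$, with its children $B_1,\ldots,B_n$ $(n\geq 0)$, forms a ground instance $A\leftarrow B_1,\ldots,B_n$ of an axiom.*

**Proof.** Let $H$ be the set of such roots. Its elements are provable, by induction on the tree. Conversely, call a clause valid if each of its ground instances with body in $H$ has its head in $H$. Axioms are valid, and rule 2 preserves validity. So does rule 3, since a substitution that grounds its conclusion can be extended to ground $B_n$. Hence every provable ground atom is in $H$. $\square$

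If no axiom has more than one atom in its body, such a tree is a *chain* of ground instances
$$A_0\leftarrow A_1,\quad A_1\leftarrow A_2,\quad\ldots,\quad A_n\leftarrow .$$

**Definition.** A *Turing machine* has a two-way infinite tape, a finite tape alphabet $T\supset\Sigma$ with a blank $\#\notin\Sigma$, and finitely many states, including an initial state $s$ and an accepting state $f$. An *instruction* $(q,c,d,D,r)$ allows the machine, when it reads $c$ in state $q$, to write $d$, move one cell in the direction $D\in\{\mathrm{left},\mathrm{right}\}$, and enter state $r$. The machine *accepts* $w$ if it can reach $f$ when started in $s$ at the beginning of $w$ on an otherwise blank tape. A language is *recursively enumerable* if it is the set of words accepted by some Turing machine.

## 3. The power of variable-bounded EFS

**Theorem 3.1** (Arikawa, Shinohara and Yamamoto [2, Theorem 4.1]). *Suppose that $|\Sigma|\ge2$. The subsets of $\Sigma^+$ defined by variable-bounded EFS's over $\Sigma$ are exactly the recursively enumerable ones.*

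**Proof.** Every $L(S,p)$ is recursively enumerable, because the trees of Lemma 2.1 can be listed effectively. For the converse, let $L\subseteq\Sigma^+$ be accepted by a Turing machine $M$.

*Configurations.* A configuration is a triple $(q,u,v)$, where $q$ is a state and $u,v\in T^*$ both have length at least two. It says that the tape holds $uv$, surrounded by blanks, and that the head reads the first symbol of $v$. On input $w$ the machine starts from $(s,\#\#,w\#)$, and its moves can be written as
$$
\begin{aligned}
(q,\,u,\,cv)&\Rightarrow(r,\,ud,\,v\#)&&\text{for an instruction }(q,c,d,\mathrm{right},r),\\
(q,\,ue,\,cv)&\Rightarrow(r,\,\#u,\,edv)&&\text{for an instruction }(q,c,d,\mathrm{left},r)\text{ and }e\in T.
\end{aligned}
$$
The added blank does not change the tape described. It ensures that neither word gets shorter, so the result is again a configuration.

*Columns.* Since $|\Sigma|\ge2$, there is an $m$ with $|\Sigma|^m\ge|T|$. Assign distinct columns $(c_1,\ldots,c_m)\in\Sigma^m$ to the symbols $c\in T$, giving each $a\in\Sigma$ the column $(a,\ldots,a)$. Let $x_1,\ldots,x_m,y_1,\ldots,y_m,z$ be distinct variables. For a word $\alpha$ over $T\cup\{x,y\}$, let $\alpha_i$ be the result of attaching the subscript $i$ to every letter of $\alpha$. In particular,
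$$w_1=\cdots=w_m=w\qquad\text{for }w\in\Sigma^+. \tag{3.1}$$
We use each state $q$ as a predicate symbol of arity $2m$, and abbreviate
$$q[\alpha,\beta]=q(\alpha_1,\ldots,\alpha_m,\beta_1,\ldots,\beta_m).$$

*Axioms.* Let $p$ be a new unary predicate symbol, and let $S$ have the axioms
$$
\begin{array}{lll}
\text{(A)} & p(z)\leftarrow s(\#_1\#_1,\ldots,\#_m\#_m,\ z\#_1,\ldots,z\#_m), &\\[2pt]
\text{(R)} & q[x,cy]\leftarrow r[xd,y\#] & \text{for each instruction }(q,c,d,\mathrm{right},r),\\[2pt]
\text{(L)} & q[xe,cy]\leftarrow r[\#x,edy] & \text{for each instruction }(q,c,d,\mathrm{left},r)\text{ and }e\in T,\\[2pt]
\text{(F)} & f[x,y]\leftarrow . &
\end{array}
$$
All their constants belong to $\Sigma$, and $S$ is variable-bounded.

*Verification.* Consider a configuration $(q,ue',c'v)$ with $e',c'\in T$, so that $u$ and $v$ are nonempty. To match the head $q[xe,cy]$ of (L) with the atom $q[ue',c'v]$ is to solve
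$$x_ie_i=u_ie'_i,\qquad c_iy_i=c'_iv_i\qquad(1\le i\le m).$$
Here $e_i,e'_i,c_i,c'_i$ are single symbols, and a tape symbol is determined by its column. Hence there is a solution exactly when $e=e'$ and $c=c'$, and then the only solution is $x_i=u_i$, $y_i=v_i$. The body becomes $r[\#u,edv]$, the atom of the configuration after the move. Likewise, the head $q[x,cy]$ of (R) matches exactly when $c=c'$, and the body then becomes $r[ue'd,v\#]$. The head of (F) matches exactly when $q=f$.

By (3.1), the only ground instance of an axiom with head $p(w)$ is $p(w)\leftarrow s[\#\#,w\#]$. The chains starting at $p(w)$ therefore correspond exactly to the computations of $M$ that start on $w$ and end in $f$. By Lemma 2.1, $L(S,p)=L$. $\square$

**Example 3.1.** Let $\Sigma=\{a,b\}$ and $T=\{a,b,\#\}$, with columns $(a,a)$, $(b,b)$ and $(a,b)$, respectively. The machine with instructions $(s,a,\#,\mathrm{right},s)$ and $(s,b,b,\mathrm{left},f)$ accepts the words that contain $b$. Its axioms are
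$$
\begin{aligned}
p(z)&\leftarrow s(aa,bb,za,zb),\\
s(x_1,x_2,ay_1,ay_2)&\leftarrow s(x_1a,x_2b,y_1a,y_2b),\\
s(x_1e_1,x_2e_2,by_1,by_2)&\leftarrow f(ax_1,bx_2,e_1by_1,e_2by_2)\qquad(e\in T),\\
f(x_1,x_2,y_1,y_2)&\leftarrow .
\end{aligned}
$$
The chain for the input $ab$ runs through the atoms
$$p(ab),\quad s(aa,bb,aba,abb),\quad s(aaa,bbb,baa,bbb),\quad f(aaa,bbb,abaa,bbbb).$$

In general, an accepting computation of $t$ moves gives a chain of exactly $t+2$ clauses. Every argument of an axiom contains at most one occurrence of a variable, so matching a head with a ground atom involves no search.

## 4. Other classes of languages

### 4.1. Context-sensitive languages

Let $|A|$ denote the sum of the lengths of the arguments of an atom $A$.

**Definition.** An EFS is *length-bounded* if $|A\theta|\ge|B_1\theta|+\cdots+|B_n\theta|$ for every axiom $A\leftarrow B_1,\ldots,B_n$ and every substitution $\theta$.

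Theorem 4.3 of [2] represents every context-sensitive language as the set of $w$ for which $p(w,\sigma(w))$ is provable in a length-bounded EFS. The function $\sigma$ must have a graph definable by a length-bounded EFS, and in [2] it is a binary encoding. With columns, $\sigma$ can be a power $w\mapsto w^k$, whose graph is defined by the single axiom $p_0(z,z^k)\leftarrow$.

We use Kuroda's theorem [7] in the following form. For every context-sensitive $L\subseteq\Sigma^+$ there is a nondeterministic Turing machine, with tape symbols $\triangleright,\triangleleft\notin\Sigma$, which, when started on $\triangleright w\triangleleft$, never leaves those cells and can reach $f$ if and only if $w\in L$.

**Theorem 4.1.** *Suppose that $|\Sigma|\ge2$ and that $L\subseteq\Sigma^+$ is context-sensitive. There are an integer $k\geq 1$ and a length-bounded EFS over $\Sigma$, with a binary predicate symbol $p$, such that $L=\{w\in\Sigma^+\mid p(w,w^k)\text{ is provable}\}$.*

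**Proof.** Apply the construction of Section 3 to Kuroda's machine, starting from $(s,\#\#,\triangleright w\triangleleft\#)$. The head stays on the cells of $\triangleright w\triangleleft$, so both words of a configuration keep length at least two without added blanks. We may thus replace (R) and (L) by
$$q[x,cy]\leftarrow r[xd,y],\qquad q[xe,cy]\leftarrow r[x,edy].$$
In these axioms, head and body have equal length under every substitution. Put $k=6m$, and replace (A) by
$$p(z,z^k)\leftarrow s(\#_1\#_1,\ldots,\#_m\#_m,\ \triangleright_1z\triangleleft_1\#_1,\ldots,\triangleright_mz\triangleleft_m\#_m).$$
If $|z\theta|=n\geq 1$, the body has length $m(n+5)\le kn$ and the head has length $(k+1)n$. Hence the system is length-bounded. The verification is the same as in Theorem 3.1. $\square$

### 4.2. Languages over one letter

It is remarked in [2] that the case $|\Sigma|=1$ can be treated by counter machines. We can also treat it directly, using the classical representation of a stack by a number [8]. Again the input needs only to be copied.

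**Theorem 4.2.** *The conclusion of Theorem 3.1 also holds for $\Sigma=\{a\}$.*

**Proof.** Definable languages are recursively enumerable as before. For the converse, let $\varepsilon$ be the empty word. For a term $\tau$, a digit $b\in\{0,1\}$ and a word $t\in\{0,1\}^*$, put
$$\varepsilon\cdot\tau=\tau,\qquad 0\cdot\tau=\tau\tau,\qquad 1\cdot\tau=\tau\tau a,\qquad (bt)\cdot\tau=b\cdot(t\cdot\tau).$$
The binary numeral of $|t\cdot a|$ is $1$ followed by the reverse of $t$. Hence $t\mapsto t\cdot a$ is a computable bijection from $\{0,1\}^*$ onto $\Sigma^+$. It follows that the equation $b\cdot z=t\cdot a$ is solvable exactly when $t=bt'$ for some $t'$, and that its only solution is then $z=t'\cdot a$.

Given a recursively enumerable $L\subseteq\Sigma^+$, let $M$ accept $\{t\in\{0,1\}^*\mid t\cdot a\in L\}$. Give its tape symbols distinct columns in $\{0,1\}^m$, with the constant columns for $0$ and $1$. In a configuration $(q,u,v)$ we now allow any $u,v\in T^*$, and we list $u$ from the head outwards. Let
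$$q\langle u,v\rangle=q(u_1\cdot a,\ldots,u_m\cdot a,\ v_1\cdot a,\ldots,v_m\cdot a).$$
Writing $ux$ in place of $u$ means that the first $m$ arguments are $u_i\cdot x_i$, and writing $vy$ in place of $v$ means that the last $m$ are $v_i\cdot y_i$. Take the variable-bounded axioms
$$
\begin{array}{ll}
p(z)\leftarrow s(a,\ldots,a,\,z,\ldots,z),\qquad & f\langle x,y\rangle\leftarrow,\\[2pt]
q\langle x,cy\rangle\leftarrow r\langle dx,y\rangle, & q\langle ex,cy\rangle\leftarrow r\langle x,edy\rangle,\\[2pt]
q\langle \varepsilon,y\rangle\leftarrow q\langle \#,y\rangle, & q\langle x,\varepsilon\rangle\leftarrow q\langle x,\#\rangle .
\end{array}
$$
The first body has $m$ copies each of $a$ and $z$. The second line is indexed as (R) and (L), and the third ranges over all states.

A chain from $p(t\cdot a)$ first passes to $s\langle\varepsilon,t\rangle$. By the bijection and the equation above, each later clause performs a move of $M$, supplies a blank to an empty side, or ends the chain in state $f$. Conversely, every move of $M$ can be performed once the empty sides have been given a blank. Thus $p(t\cdot a)$ is provable if and only if $M$ accepts $t$, that is, if and only if $t\cdot a\in L$. $\square$

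## 5. Conclusion

We have proved that variable-bounded EFS's define all recursively enumerable languages by a construction with four axiom schemes, in which every step except the first and the last is a move of the machine. The price is a larger arity, namely $2\lceil\log_{|\Sigma|}|T|\rceil$, on which the theorem places no restriction. In return, the additional arguments provide the auxiliary symbols that an EFS lacks, and the input never has to be translated.
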